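# The Complexity of $k$-swap Stable Anti-unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-unification extracts from two logic programming goals a third goal that generalizes both. When goals are unordered sets of atoms and variables are renamed injectively, a largest common generalization is NP-hard to find. A tractable substitute is a *$k$-swap stable* generalization, which cannot be enlarged by giving up at most $k$ matched pairs of atoms. Yernaux and Vanhoof compute one in time $\mathcal O((\alpha M)^{k+1})$, where $\alpha$ is the size of the smaller goal and $M$ is the number of matchable pairs.

We improve this bound for every fixed $k\ge1$, after a preprocessing that takes at most quadratic time. If $(k+1)$-cliques in $N$-vertex graphs can be detected in time $\mathcal O(N^c)$ with $c\ge2$, then time $\mathcal O(\alpha M^c\log\alpha)$ suffices. Known clique algorithms give $\mathcal O(\alpha M^{0.8k+1.3})$. The converse also holds, so the best exponent of $M$ in such a bound is exactly that of clique detection. For goals of at most $n$ atoms, a second algorithm lowers the worst-case bound from $\mathcal O(n^{3k+3})$ to $\mathcal O(n^{k+2}\log^{k+1}n)$. Finally, the total time is linear when four quantities are bounded: $k$, the number of variables per atom, the number of atoms per variable, and the number of atoms up to renaming. Unless $\mathrm{FPT}=\mathrm W[1]$, no three of them suffice for fixed-parameter tractability.

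## 1 Motivation and Objectives

To anti-unify two symbolic objects is to find a more general object that retains what they have in common. The operation goes back to Plotkin [18], and its uses in program analysis and inductive learning are surveyed in [3]. In (constraint) logic programming the objects are often goals, read as unordered sets of atoms. For instance, $\{e(X,Y),p(X)\}$ generalizes both $\{p(A),e(A,B),q(B)\}$ and $\{e(U,V),e(V,W),p(V)\}$. The renamings in this example are injective, so the generalization records exactly which variables its atoms share. Clone detection relies on that information.

Yernaux and Vanhoof showed that finding a largest injective generalization is NP-hard, and they proposed $k$-swap stability as a relaxation [19]. In [20] they proved that, for constant $k$, a $k$-swap stable generalization of $G_1$ and $G_2$ can be computed in time
$$\mathcal O\big((\alpha M)^{k+1}\big). \tag{1}$$
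Here $\alpha=\min(|G_1|,|G_2|)$, and $M$ counts the pairs in $G_1\times G_2$ whose atoms are equal up to renaming. We know of no later improvement. For two goals of $n$ atoms, $M$ can be $n^2$, and (1) then reads $n^{3k+3}$. For the value $k=4$ reported on in [20], this is $n^{15}$.

The cost of searching a swap neighborhood has mostly been studied on graphs. Fellows et al. [8] proved W[1]-hardness for several such searches and gave efficient algorithms on sparse graphs. The work closest to our first lower bound is that of Komusiewicz and Morawietz [11, Theorem 3.9], who reduce clique detection to improving a given vertex cover by a swap. In these hardness results a starting solution is part of the input. Our lower bounds apply to an algorithm that may return any stable generalization.

Several of our tools are borrowed. Viewing common substructures as cliques of a compatibility graph is due to Levi [12]. Color-coding is due to Alon, Yuster and Zwick [1], and has been used in local search for set packing [6]. Meeting in the middle goes back to Horowitz and Sahni [10]. Lemma 12 is a version of the errata trees of Cole, Gottlieb and Lewenstein [5], close to the complete families of modified strings in [4]. Our linear-time algorithm rests on the dynamic query evaluation of Berkholz, Keppeler and Schweikardt [2].

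Our contributions are as follows. Section 2 restates stability in terms of the incoming pairs alone and describes a preprocessing that takes at most quadratic time. The next two sections assume this preprocessing and a fixed $k\ge1$. In Section 3 we replace (1) by $\mathcal O(\alpha M^c\log\alpha)$, where $c\ge2$ is any exponent achievable for $(k+1)$-clique detection, and we prove that no other $c\ge2$ is possible. In Section 4 we obtain the bound $\mathcal O(\alpha n^{k+1}\log^{k+1}n)$ by searching the two goals separately. For $k=4$ this turns $n^{15}$ into $n^6\log^5n$. In Section 5 we give a linear-time algorithm for the case where four parameters are bounded, and we show that each of them is needed unless $\mathrm{FPT}=\mathrm W[1]$. The two theorems that improve (1) are proved in the text, and the remaining proofs are in the Appendices.

## 2 Preliminaries

Terms and atoms are built as usual from variables, constants, function symbols and predicate symbols. A *goal* is a finite set of atoms. Throughout, $G_1$ and $G_2$ are goals without common variables, and a ground atom occurring in both is treated as two copies. Two atoms have the same *shape* if an injective renaming of variables maps one onto the other. We write $\mathit{gen}(G_1,G_2)$ for the set of pairs in $G_1\times G_2$ whose atoms have the same shape, and we put
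$$M=|\mathit{gen}(G_1,G_2)|,\qquad \alpha=\min(|G_1|,|G_2|),\qquad n=\max(|G_1|,|G_2|).$$
We assume $\alpha,M\ge2$, the other cases being trivial. The total number of symbol occurrences in the goals is $L$, and symbols are represented by integers in $1..L$. Algorithms are deterministic and run on a RAM with logarithmic word size. Constants hidden in $\mathcal O(\cdot)$ may depend on $k$.

**Definition 1.** A *pairing* is a set $\pi\subseteq\mathit{gen}(G_1,G_2)$ for which there is a single injective renaming $\rho$ such that $A\rho=A'$ for all $(A,A')\in\pi$.

The first components of $\pi$ form a goal $\mathit{dom}(\pi)$ with $|\pi|$ atoms. Up to renaming, these goals are exactly the $\preceq^\iota$-common generalizations of [20]. We therefore work with pairings.

**Definition 2.** A pairing $\pi$ is *$k$-swap stable* if there is no pairing $\hat\pi$ with $|\hat\pi|>|\pi|$ and $|\pi\setminus\hat\pi|\le k$.

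The original definition [19, Definitions 5 and 6] first exchanges at most $k$ pairs and then extends the result. The two definitions agree because subsets of pairings are pairings. A $k$-swap stable pairing is also stable for every smaller value of $k$. If $k\ge\alpha-1$, it has maximum size, since a pairing that is not maximum then has at most $k$ elements.

**Example 3.** Let $G_1=\{e(X,Y),p(X),q(Y)\}$ and $G_2=\{e(U,V),e(V,W),p(V),q(W)\}$, so that $M=4$. The pairing $\pi=\{(e(X,Y),e(U,V))\}$ is $0$-swap stable. It is not $1$-swap stable, because the three other pairs form a pairing.

Let $A[1],A[2],\dots$ be the distinct variables of an atom $A$, in order of first occurrence.

**Definition 4.** The *link* of two atoms $A,B$ of the same goal is
$$\mathit{link}(A,B)=\{(a,b)\mid A[a]=B[b]\}.$$
Two pairs $(A,A')$ and $(B,B')$ of $\mathit{gen}(G_1,G_2)$ are *compatible* if $\mathit{link}(A,B)=\mathit{link}(A',B')$.

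The *tables* of an instance consist of the list $\mathit{gen}(G_1,G_2)$ and of integer identifiers for the shape of every atom and the link of every two atoms of the same goal. Two shapes, or two links, have the same identifier exactly when they are equal. With the tables, a compatibility test takes constant time. The analysis behind (1) likewise counts search steps and does not charge for reading atoms.

**Lemma 5.**
1. *A subset of $\mathit{gen}(G_1,G_2)$ is a pairing if and only if its elements are pairwise compatible.*
2. *Two distinct compatible pairs differ in both components.*
3. *The shape identifiers can be computed in time $\mathcal O(L)$, and the complete tables in time $\mathcal O(nL)$.*

The algorithm of [19, 20] enumerates both the pairs that leave $\pi$ and the pairs that enter it. The entering pairs, however, determine which pairs have to leave.

**Definition 6.** Let $\pi$ be a pairing. The *conflict set* of $p\in\mathit{gen}(G_1,G_2)$ is
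$$C(p)=\{q\in\pi\mid q=p\text{ or }q\text{ is not compatible with }p\}.$$
For a set $I$ of pairs, let $C(I)=\bigcup_{p\in I}C(p)$. An *improving set* for $\pi$ is a pairing $I$ with $|C(I)|<|I|\le k+1$.

**Lemma 7.** *If $I$ is an improving set for $\pi$, then $(\pi\setminus C(I))\cup I$ is a pairing larger than $\pi$. Moreover, $\pi$ is $k$-swap stable if and only if it has no improving set.*

**Example 8.** In Example 3 we have $\mathit{link}(q(Y),e(X,Y))=\{(1,2)\}$, whereas $\mathit{link}(q(W),e(U,V))=\emptyset$. Hence $(q(Y),q(W))$ has conflict set $\pi$, and the same is true of $(p(X),p(V))$. These two pairs form an improving set for $k=1$.

All our algorithms are instances of Algorithm 1. By Lemma 7 it is correct, and it searches for an improving set at most $\min(\alpha,M)+1$ times.

**Algorithm 1.** Computing a $k$-swap stable pairing

```
π ← ∅
while a search finds an improving set I for π do
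    π ← (π \ C(I)) ∪ I
return π
```

## 3 Swaps and Cliques

An improving set is a clique of the compatibility relation that also satisfies $|C(I)|<|I|$. This extra condition involves all elements of $I$ at once. It becomes a pairwise condition once $\pi$ is colored, because a coloring is injective on a union of sets exactly when it is injective on the union of any two of them.

For a coloring $\chi:\pi\to1..j$, define a graph $H_\chi$ as follows. Its vertices are the pairs $p\in\mathit{gen}(G_1,G_2)$ such that $\chi$ is injective on $C(p)$. Two distinct vertices $p,q$ are adjacent if they are compatible and $\chi$ is injective on $C(p)\cup C(q)$.

The colorings come from perfect hash families [1, 15]. For fixed $j$ and any set of $\ell\ge j$ elements, one can construct in time $\mathcal O(\ell\log 2\ell)$ a family $\mathcal F_j$ of $\mathcal O(\log2\ell)$ maps from the set to $1..j$, such that each $j$-element subset is mapped injectively by some member of the family.

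**Algorithm 2.** Searching for an improving set through cliques

```
compute C(p) for every pair p, and discard p if |C(p)| > k
if some p has C(p) = ∅ then return {p}
for j = 1 .. min(k, |π|) do
    for each χ in the perfect hash family F_j on π do
        if H_χ has a clique I of size j + 1 then return I
return ⊥
```

**Theorem 9.** *Fix an integer $k\ge1$ and a real $c\ge2$. The following statements are equivalent.*

* *(a) Whether an $N$-vertex graph has a clique of size $k+1$ can be decided in time $\mathcal O(N^c)$.*
* *(b) Given two goals and their tables, a $k$-swap stable pairing can be computed in time $\mathcal O(\alpha M^c\log\alpha)$.*
* *(c) The task in (b) can be solved in time $\mathcal O(M^c)$ on the instances in which $|G_1|=k+1$, all atoms have the same shape (of unrestricted arity), and each variable occurs in at most two atoms.*

*Proof.* **(a) ⇒ (b).** We first show that Algorithm 2 is correct. A pair with an empty conflict set forms an improving set by itself. Let $I$ be a $(j+1)$-clique of $H_\chi$. It is a pairing by Lemma 5. Any two elements of $C(I)$ lie in $C(p)\cup C(q)$ for some distinct $p,q\in I$, so they have different colors. Hence $|C(I)|\le j$, and $I$ is improving.

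Conversely, let $I$ be improving and put $j=|C(I)|\le\min(k,|\pi|)$. No element of $I$ is discarded. If $j=0$, the second line succeeds. Otherwise some $\chi\in\mathcal F_j$ is injective on $C(I)$, and any $j+1$ elements of $I$ form a clique of $H_\chi$.

Next, (a) allows us to *find* a $(k+1)$-clique in time $\mathcal O(N^c)$. Given a graph that contains one, split its vertices into $k+2$ nearly equal parts. The clique misses some part, so $k+2$ tests identify a part whose deletion leaves a $(k+1)$-clique. Delete that part and repeat until the graph has constant size. The sizes decrease geometrically, so the total time is $\mathcal O(N^c)$. To find a $(j+1)$-clique with $j<k$, first add $k-j$ vertices adjacent to all others.

Put $\mu=\min(\alpha,M)$, so that $|\pi|\le\mu$. Computing the conflict sets takes time $\mathcal O(M\mu)\subseteq\mathcal O(M^2)$. The retained sets have constant size, so each $H_\chi$ is built in time $\mathcal O(M^2)$ and searched in time $\mathcal O(M^c)$. There are $\mathcal O(\log\mu)$ colorings per search and at most $\mu+1$ searches. The total time is
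$$\mathcal O(\mu M^c\log\mu), \tag{2}$$
which proves (b).

**(b) ⇒ (c).** On these instances $\alpha\le k+1$ is a constant.

**(c) ⇒ (a).** Let $H$ be a graph on the vertices $1..N$, with $N\ge k+1$. Take distinct variables $X_{i,v}$ and $Y_{u,v}$, and then identify $Y_{u,v}$ with $Y_{v,u}$ whenever $u\ne v$ are *not* adjacent. Let $G_1=\{A_1,\dots,A_{k+1}\}$ and $G_2=\{B_1,\dots,B_N\}$, where
$$A_i=p(X_{i,1},\dots,X_{i,N}),\qquad B_u=p(Y_{u,1},\dots,Y_{u,N}).$$
Every atom has $N$ distinct variables, so all atoms have the same shape and $M=(k+1)N$. Each variable occurs in at most two atoms.

The link of an atom with itself is the identity on $1..N$. For distinct non-adjacent $u,v$ we have $\mathit{link}(B_u,B_v)=\{(v,u)\}$. All other links are empty. The goals and their tables can thus be written down in time $\mathcal O(N^2)$.

By this description, two distinct pairs $(A_i,B_u)$ and $(A_j,B_v)$ are compatible exactly when $i\ne j$ and $uv$ is an edge. A pairing of size $k+1$ therefore exists if and only if $H$ has a $(k+1)$-clique. Since $k=\alpha-1$, every $k$-swap stable pairing has maximum size. One call to the algorithm in (c) decides the question in time $\mathcal O(N^c)$. ∎

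Nešetřil and Poljak [16] detect $K$-cliques in time $\mathcal O(N^{w\lfloor K/3\rfloor+(K\bmod3)})$ for every $w$ larger than the matrix multiplication exponent $\omega$. We may take $w=2.372$ [7]. For $K=k+1$ the exponent is then less than $0.791k+1.21$. Together with (2) and the implication (c) ⇒ (a), this gives the following.

**Corollary 10.** *Fix $k\ge1$ and suppose that the tables are given.*
1. *A $k$-swap stable pairing can be computed in time $\mathcal O(\alpha M^{0.8k+1.3})$.*
2. *Let $\gamma$ be the infimum of the $c\ge2$ satisfying Theorem 9(a). Let $\sigma$ be the infimum of the $c\ge2$ such that a $k$-swap stable pairing can be computed in time $\mathcal O(M^c)$ on all instances. Then $\gamma\le\sigma\le\gamma+1$.*

For comparison, (1) has exponent $2k+2$ in $M$ when $\alpha$ is proportional to $M$.

Theorem 9 uses no hardness hypothesis. This matters now that the Exponential Time Hypothesis has been refuted and faster clique algorithms have been reported (see [14]). Any such algorithm carries over to anti-unification, as does any better bound on $\omega$, such as the bound $\omega\le9/4$ announced in [17].

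## 4 Searching the Two Goals Separately

In the hard instances of Theorem 9, $M$ is proportional to $n$. When two large goals use few predicates, $M$ can instead be of order $n^2$, and it pays to avoid forming pairs of atoms at all. We will enumerate tuples of atoms in each goal and match them by sorting.

The difficulty is that the conflict set of $(A,A')$ depends on both atoms. Guessing the outgoing pairs would resolve this, but at the cost of a factor $\alpha^k$. We reduce that factor to a polylogarithmic one by reading conflicts as mismatches between words.

**Definition 11.** Let $\pi=\{q_1,\dots,q_\ell\}$ with $q_i=(B_i,B'_i)$, and let $\#_1,\#_2$ be two new letters. The *profiles* of $A\in G_1$ and $A'\in G_2$ are the words of length $\ell$ given by
$$w_A[i]=\begin{cases}\#_1&\text{if }A=B_i,\\ \mathit{link}(A,B_i)&\text{otherwise,}\end{cases}
\qquad
w_{A'}[i]=\begin{cases}\#_2&\text{if }A'=B'_i,\\ \mathit{link}(A',B'_i)&\text{otherwise.}\end{cases}$$

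Write $\mathit{diff}(w,w')$ for the set of positions at which two words differ, and identify $q_i$ with the position $i$. For every $p=(A,A')\in\mathit{gen}(G_1,G_2)$ we have
$$C(p)=\mathit{diff}(w_A,w_{A'}). \tag{3}$$
Indeed, if $A=B_i$ or $A'=B'_i$, then the $i$-th letters differ, and $q_i\in C(p)$ by Lemma 5(2). Otherwise $p\ne q_i$, and the letters differ exactly when $p$ and $q_i$ are incompatible.

The next lemma splits every small set of mismatches into two parts, each chosen from a short list attached to one of the two words. The idea comes from [4, 5]. We need the lists to be organized as trees, and we give a full proof in Appendix C.

**Lemma 12.** *Fix $k\ge1$. Given a list of $N\ge2$ words of length $\ell$ with integer letters, one can compute in time $\mathcal O(N(\ell+1)\log^{k+1}N)$ a rooted tree $T_w$ for each word $w$ of the list, with the following properties.*
1. *Inner nodes are labeled by positions, which strictly increase along each branch. An inner node has a "keep" child. It also has an "edit" child exactly when fewer than $k$ edit edges lie above it.*
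2. *The depth is at most $d=\lfloor\log_2N\rfloor+2k$.*
3. *For a leaf $x$ of $T_w$, let $D(x)$ be the set of positions at which its branch takes an edit edge. The leaf carries the identifier of a word $z(x)$ with $\mathit{diff}(w,z(x))=D(x)$. Across all trees, identifiers are equal exactly when the words are.*
4. *If $|\mathit{diff}(w,w')|\le k$, then there are leaves $x$ of $T_w$ and $x'$ of $T_{w'}$ with $z(x)=z(x')$ and $D(x)\cup D(x')=\mathit{diff}(w,w')$.*

**Example 13.** Take the words $aaa$, $aab$, $aba$ and $k=2$. The construction gives $T_{aab}$ two leaves, with words $aab$ and $aaa$. It gives $T_{aba}$ two leaves, with words $aba$ and $aaa$. In these two trees the leaves with word $aaa$ have $D=\{3\}$ and $D=\{2\}$, and the union of these sets is $\mathit{diff}(aab,aba)$.

We apply the lemma to the profiles of all atoms of both goals together, and write $T_A$ for the tree of $w_A$.

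**Definition 14.** Let $1\le j\le k+1$. A *$j$-selection* in a goal consists of a tuple $(A_1,\dots,A_j)$ of distinct atoms of that goal and a leaf $x_i$ of each $T_{A_i}$, such that the set $D=\bigcup_iD(x_i)$ has at most $j-1$ elements. Its *signature* lists, in order, the identifiers of the shapes of the $A_i$, of all links $\mathit{link}(A_i,A_{i'})$, and of the words $z(x_i)$.

**Algorithm 3.** Searching for an improving set by sorting

```
compute the profiles and their trees
for j = 1 .. k + 1 do
    for each j-selection in G1 or in G2, and each subset E of its set D, do
        create a record with key (signature, E) and value |D \ E|
    sort the records by key
    for each key (signature, E) that occurs for both goals do
        take a record of least value v for G1, with atoms A1, ..., Aj
        take a record of least value v' for G2, with atoms A1', ..., Aj'
        if |E| + v + v' ≤ j − 1 then return {(A1,A1'), ..., (Aj,Aj')}
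return ⊥
```

**Theorem 15.** *Fix $k\ge1$. Given two goals and their tables, Algorithms 1 and 3 compute a $k$-swap stable pairing in time $\mathcal O(\alpha\,n^{k+1}\log^{k+1}n)$.*

*Proof.* Consider two records with the same key, coming from selections with sets $D$ and $D'$. Since $E\subseteq D\cap D'$,
$$|E|+|D\setminus E|+|D'\setminus E|=|D|+|D'|-|E|\ \ge\ |D\cup D'|, \tag{4}$$
with equality when $E=D\cap D'$.

Suppose that Algorithm 3 returns $I$. The two selections have equal shapes and equal links, and each consists of distinct atoms. By Lemma 5, $I$ is a pairing of size $j$. Let $x_i$ and $x'_i$ be the selected leaves. Since $z(x_i)=z(x'_i)$, the profiles of $A_i$ and $A'_i$ agree outside $D(x_i)\cup D(x'_i)$. By (3) we get $C(I)\subseteq D\cup D'$, and by (4) we get $|C(I)|\le j-1$. Thus $I$ is improving.

Conversely, let $I=\{(A_i,A'_i)\mid i\in1..j\}$ be an improving set of size $j$. Each of its pairs has at most $k$ conflicts. By (3) and Lemma 12(4), there are leaves $x_i,x'_i$ with
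$$z(x_i)=z(x'_i)\quad\text{and}\quad D(x_i)\cup D(x'_i)=C((A_i,A'_i)).$$
The resulting sets satisfy $D\cup D'=C(I)$, which has at most $j-1$ elements. We have therefore obtained two $j$-selections, and their signatures are equal. Their records for $E=D\cap D'$ pass the test by (4). So do the records of least value with that key, and the algorithm does not return $\bot$.

It remains to bound the time of one search. There are at most $2n$ profiles, each of length at most $n$. The trees therefore cost $\mathcal O(n^2\log^{k+1}n)$, and their depth is $d=\mathcal O(\log n)$.

To list the selections on a fixed tuple $(A_1,\dots,A_j)$, descend its $j$ trees simultaneously. A *step* takes the least position that labels a current inner node, and moves to a child in every tree whose current node has that label. A *run* is a sequence of steps that starts at the $j$ roots and ends at $j$ leaves. Labels increase along branches, so a run handles each position in at most one step. Hence $|D|$ equals the number of steps that use at least one edit edge, and the selections correspond to the runs with at most $j-1$ such steps.

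A run has at most $jd$ steps. It is determined by the indices of the steps that use edit edges and, for each of these, the set of trees that do so. The number of admissible runs is thus at most
$$(1+2^jjd)^{j-1}=\mathcal O(\log^kn).$$
Every admissible partial run can be completed with keep edges, so backtracking lists the runs in time $\mathcal O(\log n)$ each.

Each goal has at most $n^j$ tuples, and each selection yields at most $2^k$ records of constant size. We therefore create $\mathcal O(n^j\log^kn)$ records. Creating, sorting and scanning them takes time $\mathcal O(n^j\log^{k+1}n)$. Since $j\le k+1$ and $k\ge1$, one search takes time $\mathcal O(n^{k+1}\log^{k+1}n)$. Algorithm 1 performs at most $\alpha+1$ searches. ∎

Algorithm 3 uses no matrix multiplication, but it stores $\mathcal O(n^{k+1}\log^kn)$ records. Its bound is better than that of Corollary 10(1) when $M$ is close to $n^2$. For $k\ge2$ the opposite holds when $M$ is close to $n$.

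## 5 Goals with Bounded Dataflow

The exponents obtained so far grow with $k$. We now ask which restrictions on the goals remove this growth, and consider three parameters:

* $r$, the largest number of distinct variables in an atom;
* $\Delta$, the largest number of atoms that contain the same variable;
* $s$, the number of shapes in $G_1\cup G_2$.

Even when all three are bounded, $M$ can be quadratic in $L$, and a pair can be incompatible with $\Omega(n)$ others. Local search algorithms for graphs of bounded degree [8, 11] therefore do not apply directly. It is nevertheless possible to avoid listing the pairs.

**Theorem 16.** *There is a computable function $f$ such that a $k$-swap stable pairing can be computed from $G_1$, $G_2$ and $k$ in total time $f(k,r,\Delta,s)\cdot L$.*

As in [2], this bound assumes a RAM with constant-time access to zero-initialized multidimensional arrays. None of the four parameters can be left out.

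**Theorem 17.** *Unless $\mathrm{FPT}=\mathrm W[1]$, there are no computable function $f$ and constant $b$ such that a $k$-swap stable pairing can be computed in time $f(k)\cdot L^b$. This holds on each of the following classes of instances:*
1. *$s=1$ and $\Delta\le2$;*
2. *$s=1$ and $r\le2$;*
3. *$r\le3$ and $\Delta\le10$.*

*If $k$ is part of the input, computing a $k$-swap stable pairing is NP-hard even for $s=1$, $r\le2$ and $\Delta\le6$.*

The third class shows that limiting the sharing of variables is not enough. Predicate symbols alone can relate distant parts of the goals.

## 6 Conclusions and Future Work

For fixed $k\ge1$, and after $\mathcal O(nL)$ preprocessing, we have replaced the bound $\mathcal O((\alpha M)^{k+1})$ of [20] by
$$\mathcal O\big(\alpha\cdot\min\{M^c\log\alpha,\ n^{k+1}\log^{k+1}n\}\big),$$
where $c\ge2$ is any exponent achievable for $(k+1)$-clique detection. The exponent of $\alpha$ no longer depends on $k$, and improving $c$ in the first bound is equivalent to improving clique detection. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, we have also determined which subsets of the parameters $k,r,\Delta,s$ give fixed-parameter tractability: only the full set does.

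Two gaps remain. We do not know whether the factor $\alpha$, which counts the rounds of Algorithm 1, can be removed. Doing so would close the interval in Corollary 10(2). We also have no lower bound that matches the exponent of $n$ in Theorem 15. Finally, our results are asymptotic, and the function $f$ in Theorem 16 grows very quickly. Their effect on practical clone detection has yet to be measured.

## A Proof of Lemma 5

If $A$ and $A'$ have the same shape, then $A\rho=A'$ holds exactly when $\rho(A[a])=A'[a]$ for every $a$. A set $\pi\subseteq\mathit{gen}(G_1,G_2)$ is therefore a pairing exactly when these requirements define an injective function. This means that
$$A[a]=B[b]\iff A'[a]=B'[b]$$
for all $(A,A'),(B,B')\in\pi$ and all $a,b$, which is pairwise compatibility. This proves (1).

By (1), two compatible pairs $(A,A')$ and $(B,B')$ admit a common injective renaming. Hence $A=B$ if and only if $A'=B'$, which proves (2).

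For (3), encode the shape of $A$ by replacing each variable $A[a]$ with a marker for $a$. These strings have total length $\mathcal O(L)$ over an alphabet of size $\mathcal O(L)$, so radix sorting assigns identifiers in time $\mathcal O(L)$.

For each atom $B$, store the index $b$ of each variable $B[b]$ in an array indexed by variables. One scan of the goal then produces every $\mathit{link}(A,B)$ as a list ordered by first component, in total time $\mathcal O(L)$. Over all $B$ these lists have total length $\mathcal O(nL)$, and radix sorting assigns their identifiers within that time. Comparing shape identifiers lists $\mathit{gen}(G_1,G_2)$ in time $\mathcal O(n^2)\subseteq\mathcal O(nL)$. ∎

## B Proof of Lemma 7

Let $I$ be improving. Every element of $\pi\setminus C(I)$ is distinct from, and compatible with, every element of $I$. By Lemma 5, $(\pi\setminus C(I))\cup I$ is a pairing, and its size is $|\pi|-|C(I)|+|I|>|\pi|$. It omits at most $|C(I)|\le k$ elements of $\pi$, so $\pi$ is not $k$-swap stable.

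Conversely, let $\hat\pi$ be a pairing larger than $\pi$ such that $S=\pi\setminus\hat\pi$ has at most $k$ elements. Then $|\hat\pi\setminus\pi|>|S|$, and we can choose $I\subseteq\hat\pi\setminus\pi$ with $|I|=|S|+1$. The elements of $\pi\cap\hat\pi$ are distinct from, and compatible with, those of $I$. Hence $C(I)\subseteq S$, and $I$ is improving. ∎

## C Proof of Lemma 12

*Construction.* We grow all trees together in stages $i=1,\dots,\ell$, starting from single nodes. Before stage $i$, each current leaf carries a prefix of length $i-1$. A node at depth $e$ has weight $2^{-e}$. The leaves that carry the same prefix, taken over all trees, form a *group*.

At stage $i$, the *letter* of a leaf of $T_w$ is $w[i]$. In each group, choose a letter $h$ for which the leaves with that letter have the largest total weight. Then treat each leaf of the group as follows.

* A leaf with letter $h$ remains a leaf and appends $h$ to its prefix.
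* A leaf with letter $a\ne h$ becomes an inner node labeled $i$. Its keep child appends $a$. If fewer than $k$ edit edges lie above the node, it also receives an edit child, which appends $h$.

Let $z(x)$ be the prefix carried by a leaf $x$ after the last stage. Property 1 and the equality $\mathit{diff}(w,z(x))=D(x)$ hold by construction.

*Depth.* For a current leaf, let $R$ be the weight of its group divided by its own weight. Initially $R=N$, and at all times $R\ge1$.

Every new group arises from a single old group, say of weight $W$. The new group that appends $h$ has weight at most $W$. For $a\ne h$, the old leaves with letter $a$ weigh at most $W/2$, by the choice of $h$. The new group that appends $a$ consists of their keep children, so it weighs at most $W/4$.

Consequently, $R$ does not increase when a leaf remains a leaf. It at most doubles along an edit edge, and it is at least halved along a keep edge. A branch has at most $k$ edit edges, so it has at most $\log_2N+k$ keep edges. This proves property 2.

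*Common leaves.* Suppose that $|\mathit{diff}(w,w')|\le k$. We follow one leaf in each of $T_w$ and $T_{w'}$, keeping the two in the same group. If $w[i]=w'[i]$, both append this letter without an edit. If $w[i]\ne w'[i]$, both append the letter $h$ of their group. At least one of them takes an edit edge to do so, and the required edges exist because at most $k-1$ mismatches precede position $i$. The final leaves satisfy property 4.

*Time.* A leaf is determined within its tree by the depths at which its branch takes edit edges. At every stage each tree therefore has at most $(d+1)^k$ leaves. We store prefixes by identifiers only. A stage sorts the $\mathcal O(N\log^kN)$ leaves by prefix identifier and letter, sums the weights, and gives one new identifier to each occurring combination of an old identifier and an appended letter. Identifiers thus remain equal exactly when the prefixes are, which completes property 3. After scaling by $2^d$, all weights and sums are integers of $\mathcal O(\log N)$ bits. Each stage takes time $\mathcal O(N\log^{k+1}N)$. ∎

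## D Proof of Theorem 16

The *degree* of a relational database is the largest number of other elements with which an element shares a tuple. We use the following result [2, Theorem 9.4]. There is a computable function $g$ such that, given a first-order query $\varphi$, a bound $\delta\ge2$ and a database $\mathcal D$ of degree at most $\delta$, one can build in time $g(\varphi,\delta)\cdot\|\mathcal D\|$ a data structure with two properties:

* It supports, in time $g(\varphi,\delta)$, each insertion or deletion of a tuple that respects the degree bound.
* It enumerates the current answers to $\varphi$ with a delay that depends only on $\varphi$. In particular, it returns an answer, or reports that there is none, within that delay.

Compute the shapes in time $\mathcal O(L)$ by Lemma 5(3). Build a database whose elements are the atoms and the variables of both goals. It has a unary relation for each goal and for each of the $s$ shapes. For each $a\in1..r$ it has the binary relation $V_a$ consisting of all $(A,A[a])$. A last binary relation $P$ holds the current pairing and is initially empty. As long as $P$ is a pairing, Lemma 5(2) shows that the degree is at most $\delta=\max(2,r+1,\Delta)$.

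Membership in $\mathit{gen}(G_1,G_2)$ is expressible with the unary relations. The statement $(a,b)\in\mathit{link}(x,y)$ is expressed by $\exists v\,(V_a(x,v)\wedge V_b(y,v))$, so compatibility is a conjunction of $r^2$ equivalences. For each $j\in1..k+1$ we can therefore write a first-order query $\varphi_j(x_1,y_1,\dots,x_j,y_j)$ stating that

* the $(x_i,y_i)$ are distinct and pairwise compatible elements of $\mathit{gen}(G_1,G_2)$, and
* there are no $j$ distinct pairs in $P$ each of which is equal to, or incompatible with, some $(x_i,y_i)$.

This query depends only on $j$, $r$ and $s$. Its answers are the improving sets of size $j$, listed as tuples.

Run Algorithm 1 with one data structure for each $\varphi_j$. When an improving set $I$ is returned, we need $C(I)$. If $(B,B')\in C((A,A'))$, then $B=A$, or $B$ shares a variable with $A$, or $B'$ shares a variable with $A'$. This leaves at most $(k+1)(2r\Delta+1)$ candidates. We find them using occurrence lists for the variables and a pointer from each atom to its partner in $\pi$, and we test each of them directly.

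We then delete $C(I)$ from $P$ and afterwards insert $I$, so that $P$ is a pairing throughout. This takes at most $2k+1$ updates per data structure. The time of a round is thus bounded by a computable function of $k,r,\Delta,s$, and there are at most $\alpha+1\le L$ rounds. ∎

## E Proof of Theorem 17

For the three classes we reduce from the W[1]-complete problem of deciding whether a graph $H$ on the vertices $1..N$ has a clique of size $t$, where $2\le t\le N$. Each reduction takes polynomial time, chooses $k$ as a function of $t$, and reads the answer from the size of an arbitrary $k$-swap stable pairing.

**Class 1.** Use the construction in the proof of Theorem 9 with $k=t-1$.

**Class 2.** Let
$$G_1=\{e(X_i,X_j)\mid 1\le i<j\le t\},\qquad G_2=\{e(Y_u,Y_v)\mid u<v,\ uv\text{ an edge of }H\},$$
and let $k=\binom t2$. A pairing of size $\binom t2$ exists exactly when $H$ has a $t$-clique. Since $k\ge\alpha$, every $k$-swap stable pairing has maximum size.

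**Class 3.** We encode the clique by a grid of tiles, in the manner of [13]. Pairings can now be much larger than $k$, so we must also prevent stable pairings from being far from optimal.

A *cell* is an element $(i,j)$ of $\mathbb Z_t\times\mathbb Z_t$. A *tile* of that cell is a tuple $g=(i,j,u,v)$, where $u,v$ are vertices such that $u=v$ if $i=j$, and $uv$ is an edge if $i\ne j$. Let $\Gamma$ be the set of tiles. Each tile $g$ has six variables of its own, namely $X_g,X'_g,X''_g,Y_g,Y'_g,Y''_g$. Each cell has a variable $Z_{i,j}$. For every tile $g=(i,j,u,v)$ and every $m\in1..5$, the goals contain the following atoms.

| Kind | In $G_1$ | In $G_2$ |
|---|---|---|
| base | $b_{g,m}(X_g,X'_g,X''_g)$ | $b_{g,m}(Y_g,Y'_g,Y''_g)$ |
| token | $\mathit{tok}_{i,j,m}(X_g)$ | $\mathit{tok}_{i,j,m}(Z_{i,j})$ |
| port | $\mathit{row}_{i,j,u}(X'_g)$ | $\mathit{row}_{i,j-1,u}(Y'_g)$ |
| port | $\mathit{col}_{i,j,v}(X''_g)$ | $\mathit{col}_{i-1,j,v}(Y''_g)$ |

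The five token atoms of a cell in $G_2$ are shared by all tiles of that cell. We have $r=3$ and $\Delta=10$.

The set $\mathit{gen}(G_1,G_2)$ contains five base pairs and five token pairs per tile. Its remaining elements are port pairs. A row pair joins a tile of cell $(i,j)$ to a tile of cell $(i,j+1)$ with the same $u$. A column pair joins a tile of cell $(i,j)$ to a tile of cell $(i+1,j)$ with the same $v$. Since $t\ge2$, a port pair always joins two different tiles.

Put $k=12t^2$, and let $\pi$ be $k$-swap stable. Call a tile *closed* if $\pi$ contains one of its base pairs, and *open* otherwise.

If $g$ is closed, the renaming of $\pi$ maps $X_g,X'_g,X''_g$ to $Y_g,Y'_g,Y''_g$. No token or port pair of $\pi$ can then involve a variable of $g$. Moreover, $\pi$ contains all five base pairs of $g$, since a missing one could be added.

If $g$ is open, then $\pi$ contains a token pair of $g$. Otherwise at most four pairs of $\pi$ would involve variables of $g$, one for each of its port atoms. Replacing them by the five base pairs of $g$ would contradict stability. Thus $X_g$ is mapped to $Z_{i,j}$, and by injectivity *each cell has at most one open tile*.

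Let $o\le t^2$ be the number of open tiles. Then $\pi$ consists of $5(|\Gamma|-o)$ base pairs, at most $5o$ token pairs and at most $2o$ port pairs. Hence
$$|\pi|\le5|\Gamma|+2o\le5|\Gamma|+2t^2. \tag{5}$$

Suppose that $|\pi|=5|\Gamma|+2t^2$. Then every cell has an open tile, and both of its port atoms in $G_1$ are paired with port atoms of open tiles. The open tiles of row $i$ therefore share one value $u_i$, and those of column $j$ share one value $v_j$. The diagonal cells give $u_i=v_i$. The other cells show that $u_iu_j$ is an edge whenever $i\ne j$. So $H$ has a $t$-clique.

Conversely, let $(u_i)_{i\in\mathbb Z_t}$ be a clique, and choose the $t^2$ tiles $(i,j,u_i,u_j)$. Let $\pi^*$ consist of the token pairs of the chosen tiles, the $2t^2$ port pairs between them, and the base pairs of all other tiles. For a chosen tile $g$ of cell $(i,j)$, this maps $X_g$ to $Z_{i,j}$, maps $X'_g$ to the variable $Y'$ of the next chosen tile in its row, and maps $X''_g$ to the variable $Y''$ of the next chosen tile in its column. The resulting renaming is injective, so $\pi^*$ is a pairing, and its size is $5|\Gamma|+2t^2$.

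The set $\pi\setminus\pi^*$ contains at most $5t^2$ base pairs, because only the base pairs of the chosen tiles are missing from $\pi^*$. It also contains at most $5t^2$ token pairs and at most $2t^2$ port pairs. Thus $|\pi\setminus\pi^*|\le k$, and stability gives $|\pi|\ge|\pi^*|$. Together with (5), this shows that $|\pi|=5|\Gamma|+2t^2$ if and only if $H$ has a $t$-clique.

**Unbounded $k$.** Deciding whether a cubic graph $H$ has a Hamiltonian cycle is NP-complete [9]. If $H$ has $N$ vertices, let $G_1=\{e(X_i,X_{i+1})\mid i\in\mathbb Z_N\}$. Let $G_2$ contain $e(Y_u,Y_v)$ and $e(Y_v,Y_u)$ for each edge $uv$, and put $k=N$. Then $s=1$, $r=2$ and $\Delta=6$. Every $k$-swap stable pairing has maximum size, and this size is $N$ exactly when $H$ has a Hamiltonian cycle. ∎
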